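# Sharp Particle Exponents for Proposal Control in Annealed Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

FluxLite steers a discrete diffusion model by moving probability flux along the pretrained transition graph so as to minimize the variance of the residual Feynman–Kac potential. We determine how many particles this principle needs in the worst case when a masked diffusion model is annealed to a power $\gamma>1$. We assume exact scores, exact time integration, and deterministic controls computed with full knowledge of the model. Let $V$ be the vocabulary size, $L$ the sequence length, and $K=V^{\gamma-1}$. For fixed $\gamma$ and $V,L\to\infty$, on a grid of $O(\log LK)$ steps, the exact minimizer of the sparse variance objective needs $K^{(1/e+o(1))L}$ particles, and this many always suffice. With fewer particles it can miss a mode carrying 99% of the target, under every resampling rule. The uncontrolled Feynman–Kac corrector needs at least $K^{(1-o(1))L}$. We also find the best that any control on the same graph can do. If the sampler resamples at every step and must estimate the path together with its normalizing constants, the sharp count is $K^{(1/4+o(1))L}$. In the worst case, variance minimization is therefore exponentially better than no control and exponentially worse than the best control.

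## 1 Introduction

Sampling from a power $p^\gamma$ of a pretrained law is a basic inference-time task. For discrete diffusion models, the Feynman–Kac corrector `D-FKC` [1] raises every noisy marginal to the power $\gamma$ and follows the resulting path by sequential Monte Carlo (SMC). Ren, Chen, Rotskoff, Han and Ying [2] observe that any nonnegative jump rates can represent this path, provided a graph divergence is added to the potential. Their framework, FluxLite, seeks the rates on the pretrained graph with the least residual variance. The samplers `HEU` and `D-VCG` approximate this optimum.

Their analysis leaves the value of the optimum open. Zero variance is attainable on the complete graph [2, Proposition 3.3], but a masked model can only reveal tokens. The particle bound [2, Theorem 4.2] depends on the oscillation of the residual potential and does not say how small a control can make it. Richer bases are proposed as future work. We therefore ask:

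> *If the sparse control problem were solved exactly, how many particles would still be needed, and would another objective need fewer?*

We answer both parts for annealed masked diffusion, with exact scores and exact time integration.

### 1.1 Contributions

- **The exact variance optimum.** We prove matching upper and lower bounds with exponent $1/e$ (Theorem 4.1). The lower bound allows arbitrary resampling. It also covers every differentiable, strictly convex instantaneous loss in place of the variance.
- **The best control.** Under every-step resampling, a control that looks ahead attains exponent $1/4$. No deterministic control does better if it must estimate the path and its normalizing constants (Theorem 4.2). This barrier persists for a model with $p^\gamma\propto p$.
- **The existing samplers.** We give lower bounds for `D-FKC` and for `D-VCG` with its two default bases (Proposition 4.3).

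**Table 1.** Worst-case value of $\log N/(L\log K)$ for fixed $\gamma>1$ and $V,L\to\infty$. The grid and accuracy criterion are those of Corollary 4.4.

| Control | Resampling schedule | Exponent |
|---|---|---|
| `D-FKC` | any | at least $1$ |
| `D-VCG`, two default bases | any | at least $1/\gamma$ |
| Exact sparse variance optimum | any | exactly $1/e$ |
| Best deterministic control | every step | exactly $1/4$ |

Appendix A discusses earlier work and the ideas borrowed from it. Appendices B and C contain all proofs.

## 2 Preliminaries

Throughout, $\gamma>1$, $V\ge3$, $L\ge2$ and $K=V^{\gamma-1}$. The letter $c$ denotes an absolute constant.

### 2.1 The annealed masked path

Let $p$ be a law on $[V]^L$. For a partially masked string $x$, let $|x|$ be its number of revealed tokens. Let $p(x)$ be the probability that a sample from $p$ agrees with these tokens. The state space $\mathcal X$ consists of all $x$ with $p(x)>0$, and $\varnothing$ is the fully masked string. An *edge* $x\to y$ reveals one token. A *down-set* is a nonempty subset of $\mathcal X$ closed under remasking.

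When each position is revealed with probability $\alpha$, the pretrained marginal is $\alpha^{|x|}(1-\alpha)^{L-|x|}p(x)$. In the time variable $t=\gamma\log\frac{\alpha}{1-\alpha}$, its normalized $\gamma$-th power is

$$
q_t(x)=\frac{w_t(x)}{Z_t},\qquad w_t(x)=e^{t|x|}p(x)^\gamma,\qquad Z_t=\sum_x w_t(x).
$$

The path runs from $\delta_\varnothing$ to $p^\gamma/z$, where $z=\sum_{|x|=L}p(x)^\gamma$. Note that $w_t(\varnothing)=1$. Write $\mu_t=\mathbb E_{q_t}|x|=\partial_t\log Z_t$.

Let $z_S$ be the sum of $p(x)^\gamma$ over states whose revealed positions are $S$. The $\gamma$-th powers of a probability vector on $[V]$ sum to a number in $[K^{-1},1]$. Applying this to one position at a time gives

$$
z_S\le\min\{1,K^{L-|S|}z\},\qquad
ze^{Lt}\le Z_t\le\min\{(1+e^t)^L,\;z(K+e^t)^L\}. \tag{2.1}
$$

### 2.2 Controlled Feynman–Kac SMC

A *control* is a deterministic, measurable, locally bounded family of rates $Q_t(y,x)\ge0$ on the edges $x\to y$. It may depend arbitrarily on $p$. Its flux is $J_t(y,x)=Q_t(y,x)w_t(x)$. Its residual potential in the equivalence class of [2, Proposition 3.2] is $g_t=G_t-\mu_t$, where

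$$
w_t(x)G_t(x)=w_t(x)|x|+\sum_yJ_t(y,x)-\sum_yJ_t(x,y). \tag{2.2}
$$

Let $X$ be the chain with rates $Q$, and put

$$
H_{s,t}f(x)=\mathbb E\Big[e^{\int_s^tg_u(X_u)\,du}f(X_t)\,\Big|\,X_s=x\Big].
$$

Since $\partial_tw_t(x)=|x|w_t(x)$, equation (2.2) and the Feynman–Kac formula give $q_s(H_{s,t}f)=q_t(f)$.

**The sampler.** A *grid* is a sequence $t_0<\dots<t_M$ with $t_0\le0$ and $t_M\ge\log(LK)$. Put $T=t_M-t_0$. The sampler starts with $N$ independent draws from $q_{t_0}$, each of weight one. Between grid times, particles move independently with rates $Q$, and their weights are multiplied by $\exp\int g_u(X_u)\,du$.

At each interior grid time the sampler decides, from its history, whether to resample. If it does, it resamples multinomially and sets every weight to the mean weight. This covers rules based on the effective sample size (ESS). The *bootstrap* sampler always resamples. The scheme is Algorithm 1 of [2] with discretization and control-estimation errors removed.

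Let $\Gamma_k=N^{-1}\sum_iW^i\delta_{X^i}$ be the weighted cloud at $t_k$, before resampling. The sampler is *$\varepsilon$-accurate* if

$$
\mathbb E|\Gamma_k(f)-q_{t_k}(f)|\le\varepsilon\qquad\text{for all }1\le k\le M\text{ and all }|f|\le1. \tag{2.3}
$$

The case $f=1$ bounds the relative error of the estimated normalizing constant. By the triangle inequality, (2.3) also gives error at most $2\varepsilon$ for the self-normalized estimate $\Gamma_k(f)/\Gamma_k(1)$.

## 3 Methodology

We study two ways of choosing a control. Section 3.1 describes the one that is optimal at each instant. Section 3.2 constructs one that accounts for future weights.

### 3.1 Variance-optimal control

A control is *variance-optimal* if it minimizes $\operatorname{Var}_{q_t}(g_t)$ at every $t$. This is the exact solution of the least-squares problem in [2, Proposition 3.4]. A change of time multiplies all rates and potentials at a given instant by one factor, so the notion does not depend on the masking schedule.

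**Proposition 3.1 (Structure of the optimum).** *Variance-optimal controls exist. For every differentiable, strictly convex $\Phi$, the rates $Q_t$ minimize $\mathbb E_{q_t}\Phi(g_t)$ if and only if*

$$
G_t(x)\ge G_t(y)\text{ on every edge }x\to y,\quad\text{with equality whenever }J_t(y,x)>0. \tag{3.1}
$$

*In that case*

$$
a_t:=G_t(\varnothing)=\max_xG_t(x)=\max_{D\text{ down-set}}\mathbb E_{q_t}\big[\,|x|\;\big|\;x\in D\big]\ge\mu_t. \tag{3.2}
$$

*The last maximum is attained by $B_t=\{G_t=a_t\}$, and no flux leaves $B_t$.*

Thus $G_t$ is the weighted nonincreasing regression of $|x|$, by the classical duality for isotonic regression [3]. On a strongly connected graph, as in uniform-state diffusion, (3.1) would force $g_t=0$. On the unmasking graph, flux from $\varnothing$ goes only into a down-set whose mass is currently growing fastest.

**Lemma 3.2 (Total weight growth).** *For every $p$,*

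$$
\int_{-\infty}^{\infty}(a_t-\mu_t)\,dt\le\frac Le\log K+3L.
$$

### 3.2 Look-ahead control

The function $H_{s,t}1$ is the expected future weight of a particle. The next construction keeps such functions below $Z_s$ as $s$ decreases.

**Proposition 3.3 (Overflow control).** *Let $0<s'-s\le1$, and let $0\le\varphi\le Z_{s'}$ satisfy $q_{s'}(\varphi)=1$. There is a control on $[s,s']$ such that*

$$
H_{s,s'}\varphi\le Z_s,\qquad \exp\int_s^{s'}g_t(X_t)\,dt\le e^{3L}\quad\text{on every path}.
$$

The construction runs backward in time and treats $w_t(x)$ as a capacity. The probability measure $\varphi q_{s'}$ stays in place until a capacity is reached, and any excess then moves one step toward $\varnothing$. The root has capacity one, so it never overflows.

## 4 Theoretical Analysis

**Theorem 4.1 (The variance optimum has exponent $1/e$).**

*(a) For every $p$, variance-optimal control, grid and resampling schedule, and all $k$ and $|f|\le1$,*

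$$
\mathbb E|\Gamma_k(f)-q_{t_k}(f)|^2\le\frac{2M\,e^{3L}K^{L/e}}{N}.
$$

*(b) There are a law $p$ and a set $U\subseteq\mathcal X$, with $q_t(U)\ge0.99$ for all $t\ge\log K$, such that for every variance-optimal control and every grid,*

$$
\Pr(\text{some particle ever visits }U)\le N(1+T)\,e^{c\gamma L}K^{3-L/e}. \tag{4.1}
$$

*This remains true if resampling is replaced by any nonanticipating rule that copies, deletes or reweights particles and keeps at most $N$ of them.*

When the right side of (4.1) is small, the law of an output particle is at total variation distance nearly $0.99$ or more from the target. This conclusion does not involve normalizing constants.

For general controls, put $\beta_L=\lfloor L^2/4\rfloor/L$.

**Theorem 4.2 (The best control has exponent $1/4$).** *Consider the bootstrap sampler on a grid of mesh at most $\delta\le1$.*

*(a) For every $p$ there is a control that is $\varepsilon$-accurate whenever*

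$$
N\ge2M^3e^{5L}K^{\beta_L}/\varepsilon^2.
$$

*(b) There is a law $p$ for which every control that is $\frac1{12}$-accurate requires*

$$
N\ge2^{-\gamma-3}e^{-\delta L}(V-1)^{(\gamma-1)\beta_L}.
$$

**Proposition 4.3 (Existing samplers).** *There are a law $p$ and a set $U$, with $q_t(U)\ge0.99$ for all $t\ge\log K$, such that the following holds for every grid and resampling schedule. The probability that `D-FKC` visits $U$ is at most $NMe^{c\gamma L}K^{1-L}$. For `D-VCG` with the untilted and target-aligned bases and any nonnegative coefficients, it is at most $NMe^{c\gamma L}K^{-\min\{L-1,\,L/\gamma\}}$.*

**Corollary 4.4 (Sharp exponents).** *Take the bootstrap sampler on the grid $0,1,\dots,\lceil\log LK\rceil$. Let $N_{\rm var}$ be the least $N$ giving $\frac1{12}$-accuracy for every $p$ under a variance-optimal control. Define $N_{\rm best}$ likewise, with the control chosen freely for each $p$. Then, with absolute implied constants,*

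$$
\log N_{\rm var}=\frac Le\log K+O(\gamma L+\log K),\qquad
\log N_{\rm best}=\frac L4\log K+O(\gamma L+\log K).
$$

**Remark 4.5 (Importance sampling).** We have $p(x)^{\gamma-1}/z\le z^{-1/\gamma}\le K^{L/\gamma}$ on complete strings. So $O(K^{L/\gamma})$ independent draws from $p$, weighted by $p^{\gamma-1}$, estimate the final target to constant accuracy. For $\gamma>e$, this worst-case exponent is smaller than that of the exact variance optimum.

## 5 Hard Instances

### 5.1 A staircase of decoys

This instance proves Theorem 4.1(b). Set

$$
n=\lfloor V/3\rfloor,\quad\kappa=n^{\gamma-1},\quad m=\lceil L/e\rceil,\quad C=4^{\gamma+3},\quad u_j=\kappa^{1-m/j}\quad(m\le j\le L).
$$

Assume $L\ge9$ and $\kappa\ge C^6$. Choose three disjoint alphabets of size $n$, called *common*, *marker* and *private*.

**Decoys.** Group the indices $j\in\{m,\dots,L\}$ by the value of $\lfloor(1-m/j)\log_2n\rfloor$. Let $\mathcal J$ contain the largest index of each group. Then $|\mathcal J|\le1+\log_2n\le n$, and

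$$
\text{for each }j\text{ there is }j'\in\mathcal J\text{ with }j'\ge j\text{ and }u_{j'}\le2^\gamma u_j. \tag{5.1}
$$

Give each $j\in\mathcal J$ its own marker. Decoy $j$ repeats this marker in the first $j$ positions and has independent uniform common letters elsewhere. Its mixture weight $\pi_j$ is defined by $\pi_j^\gamma=(2^\gamma u_j)^{-j}$. In particular, $\sum_j\pi_j\le\sum_{j\ge m}2^{-j}\le1/2$.

**Main component.** Put $v_i=1$ for $i<m$, $v_i=u_{i+1}$ for $m\le i<L$, and $v_L=u_L$. Let $n_i$ be the least positive integer with $\kappa_i:=n_i^{\gamma-1}\ge C^2v_i$. Then $\kappa_i\le C^3v_i$. Also $n_i\le n$, because $C^2u_L\le C^2\kappa^{2/3}\le\kappa$.

The main component has independent positions, with position $i$ uniform on $n_i$ private letters. Its weight $\pi$ is defined by

$$
\pi^\gamma=300\cdot2^L\kappa^{m-L}\prod_{i=1}^L\kappa_i. \tag{5.2}
$$

Assume $\pi\le1/2$, and give the remaining probability to a uniform string of common letters. Let $U$ be the set of states containing a private letter. Appendix C.2 shows that (4.1) is trivial if any of the three assumptions fails.

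Decoy $j$ starts to outweigh $\varnothing$ when $e^t\approx u_j$. The main component reveals its $j$-th token slightly later. Some decoy is therefore always growing faster, and the variance optimum sends almost no flux to the component that eventually dominates.

### 5.2 Two modes

These instances prove Theorem 4.2(b) and its variant below. Put $b=\lceil L/2\rceil$, so that $b(L-b)/L=\beta_L$.

**A subcube and a string.** Let $\rho=(V-1)^{\gamma-1}$. Mix the uniform law on $\{1\}^{L-b}\times[V-1]^b$ with the point mass at $(V,\dots,V)$. Give the latter the weight $\pi$ with $\pi^\gamma=(1-\pi)^\gamma\rho^{-b}$.

**A subcube and a code.** Let $n$ be a prime with $L\le n\le V/2$, and take two disjoint copies of $\mathbb F_n$ inside $[V]$. On the first, take the subcube $\{0\}^{L-b}\times\mathbb F_n^b$. On the second, take the Reed–Solomon code of evaluations of polynomials of degree less than $b$ at $L$ distinct points. Let $p$ be uniform on their union.

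**Proposition 5.1 (A trivial target with a hard path).** *The second instance satisfies $p^\gamma/z=p$. Nevertheless, in the setting of Theorem 4.2, $\frac1{12}$-accuracy requires*

$$
N\ge2^{-L-\gamma-2}e^{-\delta L}n^{(\gamma-1)\beta_L}.
$$

Here one draw from the pretrained model is an exact sample of the target. The whole cost comes from the intermediate distributions, which flux reallocation preserves.

## 6 Discussion and Conclusion

For annealed masked diffusion, a complete basis and an exact solver bring FluxLite to the worst-case exponent $1/e$. Another strictly convex instantaneous loss gives the same controls. Looking ahead lowers the exponent to $1/4$, which is optimal for bootstrap samplers that meet (2.3).

The results have three main limits.

- Both upper bounds use oracle controls. They count particles and give no efficient way to compute the rates.
- The constant in (4.1) is large, so the separation between $1/e$ and $1/4$ is asymptotic in $V$ and $L$. By contrast, Theorem 4.2(b) is exponential in $L$ for every $V\ge3$ once the mesh is small.
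- The $1/4$ lower bound uses scheduled resampling and accuracy of the normalizing constant. Some condition on the weights is needed, since an oracle could steer one particle from $\varnothing$ to an exact sample and ignore its weight. We do not determine the best exponent over all controls under ESS-triggered resampling.

## Appendix A: Related Work

**Proposal control.** The equivalence class and the sparse variance objective are from [2], which adapts DriftLite [4] to jump processes. Lee et al. [5] study the error from fitting a continuous control on few particles. They also note that local variances do not determine cumulative weight variation. The failure in Theorem 4.1 occurs with no fitting error. For autoregressive models, Power-SMC [6] identifies the locally variance-minimizing proposal and expresses its weights through Rényi entropies. The value of looking ahead is a central theme of controlled SMC [7]. To our knowledge, the exponents $1/e$ and $1/4$ are new.

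**Lower bounds.** Zhu and Lu [8] prove exponential lower bounds for reward-guided sampling in a restricted oracle model. Golowich et al. [9] show that myopic particle filters with an approximate value function need $\Omega(\log H/\log\log H)$ particles at horizon $H$. Our controls know the entire model, and our bounds match in the leading exponent.

**Borrowed ideas.** A mode that is heavy at the end of a path and light in the middle is the persistence obstruction of Woodard, Schmidler and Huber [10]; see [11] for related SMC bounds. Theorem 4.2(b) uses this mechanism, and the new content is its extremal size and the matching control. The martingale decompositions are standard [12]. The overflow rule is a directed version of the divisible sandpile [13]. Reed–Solomon codes serve as hard instances for unmasking schedules in [14].

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 3.1

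**Existence.** At each $t$, the variance problem is a projection onto a finitely generated cone, so it has a minimizer. Choose the minimizing flux of least Euclidean norm, which is measurable in $t$. Comparison with $Q=0$ gives $\operatorname{Var}_{q_t}(g_t)\le L^2$, so the net flux at each state is locally bounded. On an acyclic graph this bounds every edge flux.

**Optimality.** The objective is convex in $J\ge0$. By (2.2), its derivative in $J(y,x)$ is $[\Phi'(g_t(x))-\Phi'(g_t(y))]/Z_t$. Since $\Phi'$ is strictly increasing, the first-order conditions are exactly (3.1).

**The top level set.** Every state is reachable from $\varnothing$. Hence (3.1) shows that $G_t$ is maximal at $\varnothing$, that $B_t$ is a down-set, and that no flux leaves $B_t$. No edge enters a down-set $D$ from outside. Summing (2.2) over $D$ therefore gives

$$
a_tw_t(D)\ge\sum_{x\in D}w_t(x)G_t(x)\ge\sum_{x\in D}w_t(x)|x|,
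$$

with equalities for $D=B_t$. Taking $D=\mathcal X$ gives $a_t\ge\mu_t$. $\square$

### B.2 Proof of Lemma 3.2

For $s>t$, Jensen's inequality on $B_t$ and the bound $w_t(B_t)\ge1$ give

$$
e^{(s-t)a_t}\le\frac{w_s(B_t)}{w_t(B_t)}\le Z_s. \tag{B.1}
$$

Put $\ell=\log K$ and $A=\log Z_\ell=\int_{-\infty}^\ell\mu_t\,dt$.

**Early times.** Taking $s=t+1$ in (B.1) and using (2.1) gives $a_t\le L\min\{1,e^{t+1}\}$. Thus $\int_{-\infty}^0a_t\,dt\le2L$.

**Middle times.** Taking $s=\ell$ gives $a_t\le\min\{L,A/(\ell-t)\}$. If $A\le L\ell$, then

$$
\int_0^\ell a_t\,dt-A\le A\log\frac{L\ell}{A}\le\frac{L\ell}{e}.
$$

If $A>L\ell$, the left side is negative.

**Late times.** Since $a_t\le L$ and $Z_te^{-Lt}\to z$, (2.1) gives

$$
\int_\ell^\infty(a_t-\mu_t)\,dt\le\int_\ell^\infty(L-\mu_t)\,dt=\log\frac{Z_\ell}{zK^L}\le L\log2.
$$

Adding the three bounds proves the lemma. $\square$

### B.3 Proof of Proposition 3.3

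**Construction.** Make $\mathcal X$ a tree rooted at $\varnothing$, in which the parent of a state remasks its rightmost revealed token. Sums over $y$ below run over the children of $x$.

The measure $S=\varphi q_{s'}$ has mass one and satisfies $S\le w_{s'}$. Let $\bar S(x)$ be its mass on the subtree rooted at $x$. Starting from the leaves, define

$$
R_t(x)=\min\Big\{\bar S(x),\;w_t(x)+\sum_yR_t(y)\Big\},\qquad
P_t(x)=R_t(x)-\sum_yR_t(y),\qquad\psi_t=\frac{P_t}{w_t}.
$$

These functions have the following properties.

1. Each $R_t(x)$ is Lipschitz and nondecreasing on $[s,s']$, and $R_t(\varnothing)=1$.
2. We have $0\le\psi_t\le1$. The lower bound uses $\sum_yR_t(y)\le\sum_y\bar S(y)\le\bar S(x)$.
3. Induction from the leaves gives $R_{s'}=\bar S$. Hence $\psi_{s'}=\varphi/Z_{s'}$.
4. If $\psi_t(x)<1$, then $R_t(x)$ equals its upper bound $\bar S(x)$. Hence $(1-\psi_t)\dot R_t=0$ for almost every $t$.

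Define the control by $J_t(y,x)=\dot R_t(y)$ on tree edges, and set all other fluxes to zero. Equation (2.2) becomes

$$
w_tG_t=\dot w_t-\dot P_t,\qquad\text{that is,}\qquad G_t(x)=|x|\big(1-\psi_t(x)\big)-\dot\psi_t(x). \tag{B.2}
$$

**Future weights.** By (B.2) and property 4, for almost every $t$,

$$
\begin{aligned}
&w_t(x)\Big[\dot\psi_t(x)+G_t(x)\psi_t(x)+\sum_yQ_t(y,x)\big(\psi_t(y)-\psi_t(x)\big)\Big]\\
&\qquad=\big(1-\psi_t(x)\big)\Big[\dot P_t(x)+\sum_y\dot R_t(y)\Big]
=\big(1-\psi_t(x)\big)\dot R_t(x)=0.
\end{aligned}
$$

So $\psi$ solves the backward Feynman–Kac equation with potential $G=g+\mu$. It follows that $\psi_s=(Z_{s'}/Z_s)H_{s,s'}\psi_{s'}$. Properties 2 and 3 now give $H_{s,s'}\varphi=Z_s\psi_s\le Z_s$.

**Path weights.** A path visits at most $L+1$ states. During each visit, the integral of $-\dot\psi_t$ is at most one. By (B.2), $\int g\le\int G\le L(s'-s)+L+1\le3L$. $\square$

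## Appendix C: Proofs for Sections 4–5

### C.1 Proof of Theorem 4.1(a)

Fix $k$ and $|f|\le1$. Put $h_j=H_{t_j,t_k}f$ and $\varphi_j^k=H_{t_j,t_k}1$, so that $|h_j|\le\varphi_j^k$.

Evaluate $N^{-1}\sum_iW^ih_j(X^i)$ after initialization, after each propagation and after each resampling, where $t_j$ is the current time. These values form a martingale with mean $q_{t_k}(f)$ and final value $\Gamma_k(f)$. In particular, $\Gamma_k$ is unbiased. This holds for every control.

There are at most $2M$ increments. Each is the centered average of $N$ conditionally independent variables $\xi^i=W^ih_j(X^i)$. For a variance-optimal control, $g_t\le a_t-\mu_t$, so Lemma 3.2 gives

$$
W^i\varphi_j^k(X^i)\le\exp\int_{t_0}^{t_k}(a_t-\mu_t)\,dt\le e^{3L}K^{L/e}.
$$

The martingale for $f=1$ gives $N^{-1}\sum_i\mathbb E[W^i\varphi_j^k(X^i)]=1$. Each increment therefore has second moment at most

$$
N^{-2}\sum_i\mathbb E(\xi^i)^2\le e^{3L}K^{L/e}/N.
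$$

Summing over the orthogonal increments proves the claim. $\square$

### C.2 Proof of Theorem 4.1(b)

Use the notation of Section 5.1, and write $\lambda=e^t$. Note that $5^{-\gamma}K\le\kappa\le K$. If $L\le8$ or $\kappa<C^6$, the right side of (4.1) is at least one for a suitable $c$, and we may take $U=\mathcal X$. So assume $L\ge9$ and $\kappa\ge C^6$.

**The main component is rare.** The function $x\log(L/x)$ equals $L/e$ at $x=L/e$ and has derivative at least $-1$ on $(0,L]$. Hence

$$
m\sum_{i=m+1}^L\frac1i\ge m\log\frac Lm-1\ge\frac Le-2.
$$

Since $\kappa_i\le C^3v_i$ and $v_L\le\kappa$, (5.2) gives

$$
\pi^\gamma\le300(2C^3)^L\kappa^{\,1-m\sum_{i=m+1}^L1/i}\le e^{O(\gamma L)}K^{3-L/e}. \tag{C.1}
$$

If $\pi>1/2$, this again makes (4.1) trivial. So assume $\pi\le1/2$.

**It dominates the target.** Let $\lambda\ge K$. The sum of $p(x)^\gamma$ over complete strings outside $U$ is at most

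$$
\kappa^{-L}+\sum_{j\in\mathcal J}\pi_j^\gamma\kappa^{j-L}\le2\kappa^{m-L}.
$$

Every completion of a state outside $U\cup\{\varnothing\}$ lies outside $U$. The argument for (2.1) therefore gives

$$
w_t(U^c)\le1+2(K+\lambda)^L\kappa^{m-L}\le3(2\lambda)^L\kappa^{m-L}.
$$

The complete strings in $U$ have total weight $300(2\lambda)^L\kappa^{m-L}$. Thus $q_t(U)\ge100/101$.

**A decoy is always ahead.** We claim that

$$
a_t\ge\nu_t:=\sum_{i=1}^L\frac{\lambda}{\kappa_i+\lambda}\qquad\text{whenever }\lambda\ge C. \tag{C.2}
$$

Let $j\in\{m,\dots,L\}$ be the largest index with $\lambda\ge Cu_j$, and put $\eta=\lambda/(Cu_j)\ge1$. Take $j'$ from (5.1). Consider the down-set generated by the string that reveals exactly the $j'$ markers of decoy $j'$. All its states other than $\varnothing$ have $p(x)=\pi_{j'}$. Put

$$
\omega=\pi_{j'}^\gamma(1+\lambda)^{j'}\ge\Big(\frac{\lambda}{4^\gamma u_j}\Big)^{j'}=(64\eta)^{j'}.
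$$

Applying (3.2) to this down-set gives

$$
a_t\ge\frac{j'\lambda}{1+\lambda}\cdot\frac{\omega}{\omega+1-\pi_{j'}^\gamma}
\ge\frac{j'\lambda}{1+\lambda}-\frac{j'}{\omega}
\ge\frac{j\lambda}{1+\lambda}-\frac1{64\eta}.
$$

Set $r_i=\lambda/\kappa_i$ and

$$
d_i=\frac{\lambda}{1+\lambda}-\frac{\lambda}{\kappa_i+\lambda}
=\frac{\lambda}{1+\lambda}\cdot\frac{1-1/\kappa_i}{1+r_i}\ge\frac1{2(1+r_i)}.
$$

Then

$$
a_t-\nu_t\ge\sum_{i\le j}d_i-\sum_{i>j}r_i-\frac1{64\eta}. \tag{C.3}
$$

If $j=L$, then $r_L\le\eta$, so $d_L\ge1/(4\eta)$ and (C.2) follows.

Suppose $j<L$. Then $\lambda<Cu_{j+1}=Cv_j$, so $r_i\le v_j/(Cv_i)$. Put $\Delta=m\log\kappa/L^2$. Because $L\le3m$,

$$
\log\frac{u_{i+1}}{u_i}=\frac{m\log\kappa}{i(i+1)}\in[\Delta,9\Delta]\qquad(m\le i<L).
$$

For integers $s,h\ge0$ with indices in $[L]$, this gives $v_{j+1+s}\ge u_{j+1+s}\ge e^{s\Delta}v_j$ and $v_{j-h}\ge e^{-9h\Delta}v_j$. Consequently,

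$$
r_{j+1+s}\le\frac{e^{-s\Delta}}{C},\qquad d_{j-h}\ge\frac{e^{-9h\Delta}}4.
$$

Charge the terms $r_{j+1+s}$ with $9h\le s\le9h+8$ to $d_{j-h}$. The index $j-h$ is positive, since $9h\le L-j\le2j$. The charge is at most $9e^{-9h\Delta}/C\le e^{-9h\Delta}/16$. So every charge is covered, and $d_j$ has a surplus of at least $3/16>1/(64\eta)$. By (C.3), this proves (C.2).

**Little flux enters $U$.** Every edge entering $U$ starts at $\varnothing$, and no edge leaves $U$. Let $F_t$ be the total flux into $U$. Since $w_t(\varnothing)=1$, it is also the rate at which a particle at $\varnothing$ enters $U$. By Proposition 3.1, summing (2.2) over $B_t\cap U$ gives

$$
F_t=\sum_{x\in B_t\cap U}w_t(x)\big(|x|-a_t\big). \tag{C.4}
$$

For $\lambda\le C$, this is at most $Lw_t(U)\le L(1+C)^L\pi^\gamma$.

Now let $\lambda\ge C$. Define $\tilde w=w_t/\pi^\gamma$ on $U$ and $\tilde w(\varnothing)=1$. This is a product measure in which position $i$ is revealed with odds $\lambda/\kappa_i$. Let $D=(B_t\cap U)\cup\{\varnothing\}$, which is a down-set. Remasking position $i$ keeps a state in $D$, so

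$$
\tilde w(x\in D:\ i\text{ revealed})\le\frac{\lambda}{\kappa_i}\,\tilde w(x\in D:\ i\text{ masked}).
$$

The $\tilde w$-mean of $|x|$ on $D$ is therefore at most $\nu_t$. By (C.2), $\sum_{x\in D}\tilde w(x)(|x|-a_t)\le0$. The term at $\varnothing$ equals $-a_t$, so (C.4) gives $F_t\le a_t\pi^\gamma\le L\pi^\gamma$.

**Conclusion.** Since $t_0\le0$, an initial particle lies in $U$ with probability at most $w_{t_0}(U)\le2^L\pi^\gamma$. Copying, deleting and reweighting cannot produce the first particle in $U$. The total entry rate is at most $NF_t$. Hence

$$
\Pr(\text{some particle visits }U)\le N(1+T)L(1+C)^L\pi^\gamma,
$$

and (C.1) gives (4.1). $\square$

### C.3 Proof of Theorem 4.2(a)

**The switching time.** Put $t^\dagger=-L^{-1}\log z\in[0,\log K]$. By (2.1) and the inequality $\min\{1,y\}\le y^{|S|/L}$,

$$
Z_{t^\dagger}\le\sum_{S\subseteq[L]}z^{-|S|/L}\big(K^{L-|S|}z\big)^{|S|/L}\le2^LK^{\beta_L}. \tag{C.5}
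$$

Let $t_r$ be the first grid time at or after $t^\dagger$. Then $t_r\le t^\dagger+1$, so $Z_{t_j}\le e^LZ_{t^\dagger}$ for $j\le r$.

**After the switch.** Set $Q=0$ on $[t_r,t_M]$. Each one-step weight is then at most $e^L$. For $k\ge j\ge r$,

$$
\varphi_j^k=\frac{q_{t_k}}{q_{t_j}}\le\frac{e^{L(t_k-t_j)}Z_{t_j}}{Z_{t_k}}\le\frac{Z_{t_j}}{ze^{Lt_j}}\le\min\{Z_{t_j},Z_{t^\dagger}\}. \tag{C.6}
$$

The last step uses $ze^{Lt^\dagger}=1$ and the fact that $Z_te^{-Lt}$ is nonincreasing.

**Before the switch.** Put $\Psi_j=\sum_{k=j}^M\varphi_j^k$ and $c_j=M+1-j$. For any control, $q_{t_j}(\Psi_j)=c_j$, and $\Psi_j$ depends only on the rates after $t_j$.

We choose the rates backward in time so that $\Psi_j\le c_jZ_{t_j}$. This holds at $j=r$ by (C.6). Given the bound at $j+1$, apply Proposition 3.3 on $[t_j,t_{j+1}]$ with $\varphi=\Psi_{j+1}/c_{j+1}$. Since $Z_{t_j}\ge1$,

$$
\Psi_j=1+H_{t_j,t_{j+1}}\Psi_{j+1}\le1+c_{j+1}Z_{t_j}\le c_jZ_{t_j}.
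$$

The resulting control has all one-step weights at most $e^{3L}$. By (C.5) and (C.6), it also satisfies

$$
\varphi_j^k\le\Lambda:=(M+1)(2e)^LK^{\beta_L}\qquad\text{for all }j\le k.
$$

**Particle error.** Use the martingale of Appendix C.1, merging each resampling with the following propagation. Treat initialization as resampling from $q_{t_0}$, and for this argument write $\Gamma_0=q_{t_0}$.

Increment $j$ is a centered average of $N$ conditionally i.i.d. terms. Each term is the product of $\Gamma_j(1)$, a one-step weight and a value of $h_{j+1}$. Its conditional second moment is at most $e^{3L}\Lambda\,\Gamma_j(1)\Gamma_j(\varphi_j^k)$. Both random factors have mean one. By Cauchy–Schwarz, the increment has $L^1$ norm at most $\sqrt{e^{3L}\Lambda/N}$. Hence

$$
\mathbb E|\Gamma_k(f)-q_{t_k}(f)|\le M\sqrt{e^{3L}\Lambda/N}\le\sqrt{2M^3e^{5L}K^{\beta_L}/N}.\qquad\square
$$

### C.4 Proofs of Theorem 4.2(b) and Proposition 5.1

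**A bottleneck bound.** Let $D$ be a down-set with $q_{t_M}(D)\ge1/4$, and let $t^*\in[t_0,t_M)$. We show that a $\frac1{12}$-accurate bootstrap sampler has

$$
N\ge\frac{e^{-\delta L}}{4q_{t^*}(D)}. \tag{C.7}
$$

Let $t_j$ be the last grid time at or before $t^*$. Let $E$ be the event that some particle lies in $D$ just after resampling at $t_j$, or just after initialization if $j=0$.

No edge enters $D$, so $\Gamma_M(D)=0$ on $E^c$. Accuracy therefore gives $\Pr(E^c)\le1/3$. It also gives $\Pr(\Gamma_j(1)<1/2)\le1/6$. By a union bound and unbiasedness,

$$
\frac12\le\Pr\big(E,\ \Gamma_j(1)\ge\tfrac12\big)\le2N\,\mathbb E\Gamma_j(D)=2Nq_{t_j}(D).
$$

Finally, $|\partial_t\log q_t|\le L$ gives $q_{t_j}(D)\le e^{\delta L}q_{t^*}(D)$. This proves (C.7).

**A subcube and a string.** Let $D$ be the down-set generated by $(V,\dots,V)$. Write

$$
\lambda=e^t,\qquad \theta=(1-\pi)^\gamma\ge2^{-\gamma},\qquad Y=(1+\lambda)^{L-b}(1+\lambda/\rho)^b.
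$$

Then

$$
w_t(D)=1+\theta\rho^{-b}\big((1+\lambda)^L-1\big),\qquad w_t(D^c)=\theta(Y-1),\qquad Z_t\ge\theta Y.
$$

For $\lambda\ge LK$, we get $w_t(D^c)/w_t(D)\le(1+\rho/\lambda)^b\le e$. So $q_{t_M}(D)\ge1/4$.

Now take $\lambda=e^{t^*}=\rho^{b/L}$. Since $\lambda^2\ge\rho$, we have $(1+\lambda)/(\rho+\lambda)\le\lambda/\rho$. Thus

$$
q_{t^*}(D)\le2^\gamma\lambda^{-(L-b)}+\Big(\frac{1+\lambda}{\rho+\lambda}\Big)^b\le2^{\gamma+1}\rho^{-\beta_L}.
$$

Inequality (C.7) proves Theorem 4.2(b).

**A subcube and a code.** Here let $\rho=n^{\gamma-1}$, and let $D$ be the down-set generated by the codewords. By polynomial interpolation, any $j$ positions of a uniform codeword are uniform on a set of size $n^{\min\{j,b\}}$. Hence

$$
w_t(D)=1+2^{-\gamma}\sum_{j=1}^L\binom Lj\lambda^j\rho^{-\min\{j,b\}},\qquad
w_t(D^c)\le2^{-\gamma}\rho^{-b}(\rho+\lambda)^L.
$$

For $\lambda\ge LK$, the term $j=L$ shows that $w_t(D^c)\le e\,w_t(D)$. So $q_{t_M}(D)\ge1/4$.

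At $\lambda=e^{t^*}=\rho^{b/L}$, we have $w_t(D)\le2^L$. The state that reveals only the $L-b$ fixed tokens of the subcube has weight $2^{-\gamma}\rho^{\beta_L}$. So $q_{t^*}(D)\le2^{L+\gamma}\rho^{-\beta_L}$, and (C.7) proves Proposition 5.1. $\square$

### C.5 Proof of Proposition 4.3

Let $\rho=(V-1)^{\gamma-1}\ge2^{-\gamma}K$ and $\pi^\gamma=100(2/\rho)^L$. If $\pi>1/2$, both bounds exceed one for a suitable $c$, and we take $U=\mathcal X$.

Otherwise, give probability $\pi$ to $(V,\dots,V)$ and spread the rest uniformly on $[V-1]^L$. Let $U$ be the set of states containing the letter $V$. For $\lambda=e^t\ge K$,

$$
w_t(U^c)\le(1+\lambda/\rho)^L\le(2\lambda/\rho)^L\le w_t(U)/100.
$$

The `D-FKC` rate from $\varnothing$ to $y$ is proportional to $p(y)^\gamma$ [2, Proposition 2.1]. A departure from $\varnothing$ therefore lands in $U$ with probability at most $2^\gamma\rho\pi^\gamma$.

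The two `D-VCG` bases give rates proportional to $p(y)$ and $p(y)^\gamma$. For any nonnegative combination, the landing probability is at most $\max\{\pi,2^\gamma\rho\pi^\gamma\}$.

There are at most $N$ departures from $\varnothing$ in each of the $M$ steps. Each initial particle lies in $U$ with probability at most $2^L\pi^\gamma$. A union bound gives both claims. $\square$

### C.6 Proof of Corollary 4.4

On this grid, $\log(1+T)=\log(1+M)=O(L+\log K)$. The upper bounds follow from Theorems 4.1(a) and 4.2(a).

In Theorem 4.1(b), $\frac1{12}$-accuracy for $f=\mathbf 1_U$ forces a visit to $U$ with probability above $1/2$. Then (4.1) gives the lower bound on $N_{\rm var}$.

The lower bound on $N_{\rm best}$ follows from Theorem 4.2(b), since $\beta_L\ge L/4-1$ and $(V-1)^{\gamma-1}\ge2^{-\gamma}K$. $\square$
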